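# SHARP COMPLEXITY BOUNDS AND A CONVERGENCE CRITERION FOR THE SEMISMOOTH NEWTON FILTER METHOD IN CONVEX $l_1$-OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Milzarek and Ulbrich uses a multidimensional filter to choose between semismooth Newton steps and shrinkage steps. Its Newton system is regularized by a function $\rho$ of the residual norm. We determine its worst-case behavior on solvable problems whose smooth part is convex and $C^2$ with bounded Hessian. We assume exact linear solves and that $\rho(t)$ and $t/\rho(t)$ are nondecreasing. For fixed dimension and parameters, a residual of size $\varepsilon$ is reached within $O(\varepsilon^{-1}\int_\varepsilon^1dt/\rho(t))$ iterations, and this order is attained in two variables. The iterates converge on all such problems if and only if $\int_0^1dt/\rho(t)<\infty$. For $\rho(t)=ct^p$ with $0<p<1$, the residual and the objective gap of the $k$-th iterate are $o(k^{p-1})$, which is sharp. For $\rho(t)=t$, the choice in the original implementation, the iterates can spiral forever on a $C^\infty$ problem and can converge arbitrarily slowly on $C^2$ problems.

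**Key words.** $l_1$ optimization, semismooth Newton method, multidimensional filter, worst-case complexity, convergence of iterates

**AMS subject classifications.** 49M15, 65K05, 90C25, 90C60

## 1. Introduction

In this paper, we determine the worst-case behavior of the semismooth Newton filter method (SNF) of Milzarek and Ulbrich [12] on problems

$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+\mu\|x\|_1, \tag{1.1}$$

where $f$ is convex with a bounded continuous Hessian and $\mu>0$. SNF computes a Newton step for an optimality equation $F(x)=0$ and submits it to a filter in the sense of Gould, Leyffer, and Toint [9]. If the filter refuses, SNF takes a shrinkage step with a line search.

For a nonempty compact solution set, it is proved in [12] that all accumulation points are solutions. Convergence of the whole sequence and a rate are obtained there when a reduced Hessian is positive definite at an accumulation point. The theory permits a regularization $\rho(\|F(x)\|)I$ of the Newton system. It emphasizes $\rho(t)=ct^p$ with $p\in(0,1]$, and the experiments use $\rho(t)=t$. We ask what can be proved without the second order condition.

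The two ingredients of SNF have been studied separately. On convex problems, shrinkage with an Armijo-type search converges with objective gap $o(1/k)$; see Bello Cruz and Nghia [3], Salzo [15], and, for convergence in the smooth case, [6]. Newton's method with $\rho(t)=ct$ converges locally under an error bound [11]. With $\rho(t)=c\sqrt t$ for suitable $c$, it has a global $O(k^{-2})$ rate on convex functions with Lipschitz Hessian and bounded level sets [8, 13]. Global rates for a semismooth method with adaptive regularization and a different acceptance test appear in [1].

Hybrids of Newton-type and fixed point steps are analyzed in [16, 17]. The work closest to our positive results is the SuperMann scheme of Themelis and Patrinos [16]. There a residual test makes the accepted steps summable, and we borrow this idea. Their analysis uses an averaged fixed point map and directions bounded by a multiple of the residual. Neither property is available for SNF.

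On the negative side, Bolte and Pauwels [5] constructed smooth convex functions on which the Newton flow and exact line search descent do not converge. Our examples follow the approach of Cartis, Gould, and Toint [7], who first prescribe the iterates and then fit a function to them.

**1.1. Overview of the results.** The relevant quantity is

$$W(\varepsilon):=\int_\varepsilon^1\frac{dt}{\rho(t)}.$$

Under the assumptions (A) and (R) of section 2 we prove the following.

1. SNF reaches $\|F\|\le\varepsilon$ within $O(W(\varepsilon)/\varepsilon)$ iterations, and this order is attained for $n=2$ (Theorems 4.1 and 5.3). For $\rho(t)=t$, the Newton steps therefore make the worst case of the shrinkage method worse by a factor $\log(1/\varepsilon)$.
2. The iterates converge on every problem if and only if $W(0)<\infty$ (Theorems 4.1 and 5.4). Sufficiency needs no error bound and no compactness. For $\rho(t)=t$, the counterexample is $C^\infty$ and has a compact solution set. No such example is real analytic (Proposition 4.3).
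3. For $\rho(t)=ct^p$ with $p<1$, the residual and the objective gap at iteration $k$ are $o(k^{p-1})$, and no better rate holds. For $p=1$ no rate holds at all (Theorems 4.1 and 5.5).

The upper bounds rest on a property of the shrinkage method. For every step parameter, including those for which the shrinkage map is expansive, its residual never grows by more than a fixed factor (Theorem 3.2). To our knowledge, this property and the three results are new.

All statements concern exact Newton solves without continuation in $\mu$. The constants in the upper bounds depend on $n$ and grow exponentially with the filter dimension.

**1.2. Organization and notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $g=\nabla f$, $H=\nabla^2f$, and $t_+=\max\{t,0\}$. The solution set is $X^*$ and the optimal value is $\phi^*$. Section 2 recalls the algorithm, and section 3 analyzes its components. Section 4 contains the upper bounds and section 5 the matching examples. Two technical lemmas are proved in the appendix.

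## 2. The Algorithm

Fix $\tau>0$ and $\beta,\gamma,\gamma_F\in(0,1)$. With the componentwise projection $\mathcal P$, let

$$F(x):=g(x)-\mathcal P_{[-\mu,\mu]}\big(g(x)-x/\tau\big),\qquad r(x):=\|F(x)\|.$$

The zeros of $F$ are the solutions of (1.1). We call $r(x)$ the residual.

The *shrinkage step* at $x$ uses $d=-\tau F(x)$ and $\Delta=g(x)^Td+\mu(\|x+d\|_1-\|x\|_1)$. It moves to $x+\sigma d$, where $\sigma$ is the largest element of $\{1,\beta,\beta^2,\dots\}$ with $\phi(x+\sigma d)-\phi(x)\le\sigma\gamma\Delta$.

The *Newton step* uses the active set $\mathcal A=\{i:|g_i(x)-x_i/\tau|>\mu\}$ and its complement $\mathcal I$. It solves

$$s_{\mathcal I}=-\tau F_{\mathcal I},\qquad \big(H_{\mathcal{AA}}+\rho(r(x))I\big)s_{\mathcal A}=-F_{\mathcal A}-H_{\mathcal{AI}}s_{\mathcal I}. \tag{2.1}$$

The *filter function* $\theta:\mathbb R^n\to\mathbb R^m_+$ is continuous and satisfies

$$c_\theta\|F(x)\|_\infty\le\|\theta(x)\|_\infty\le C_\theta\|F(x)\|_\infty \tag{2.2}$$

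with fixed constants $0<c_\theta\le C_\theta$. For convex $f$, Algorithm 2 of [12] with the regularization [12, (4.6)] reads as follows.

**Algorithm SNF.** Choose $x^0$ and set $\mathcal F=\{\theta(x^0)\}$. For $k=0,1,\dots$:

1. If $F(x^k)=0$, stop. Otherwise compute the Newton step $s^k$ and put $y=x^k+s^k$.
2. If $\max_i(q_i-\theta_i(y))\ge\gamma_F\|\theta(y)\|_\infty$ for all $q\in\mathcal F$, set $x^{k+1}=y$ and add $\theta(y)$ to $\mathcal F$.
3. Otherwise obtain $x^{k+1}$ from $x^k$ by a shrinkage step.

We call $x^0$ and the accepted Newton iterates the *stored points*, and number them $0,1,2,\dots$. A terminating sequence is continued as a constant one. We put $r_k=r(x^k)$ and $T(\varepsilon)=\inf\{k:r_k\le\varepsilon\}$.

**Assumption.**

- **(A)** The function $f:\mathbb R^n\to\mathbb R$ is convex and $C^2$, $\|H(x)\|\le L$ for all $x$, and $X^*\ne\emptyset$.
- **(R)** The function $\rho:\mathbb R_+\to\mathbb R_+$ is continuous and nondecreasing and vanishes exactly at $0$. Moreover, $\omega(t):=t/\rho(t)$ is nondecreasing on $(0,\infty)$.

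Condition (R) covers $\rho(t)=ct^p$ for $c>0$ and $p\in(0,1]$. It implies $\rho(at)\le a\rho(t)$ and $\omega(at)\le a\omega(t)$ for $a\ge1$. Under (A), $F$ is Lipschitz continuous with constant $2L+1/\tau$, and (2.1) gives

$$\|s\|\le\big(1+\tau L+\tau\rho(r(x))\big)\,\omega(r(x)). \tag{2.3}$$

## 3. The Components of the Method

**3.1. Shrinkage steps.** Let

$$\underline\alpha=\min\Big\{\tau,\frac{2\beta(1-\gamma)}L\Big\},\qquad c_1=\frac{2\tau}\gamma,\qquad c_2=\frac{L\tau^2}{2(1-\gamma)}.$$

The estimates in the next lemma are of a standard type; compare [3, 6, 15].

**Lemma 3.1.** *Let (A) hold, let $x^+=x-\alpha F(x)$ with $\alpha=\tau\sigma$ be a shrinkage step, and let $r=r(x)$. Then $\underline\alpha\le\alpha\le\tau$, and for all $y$,*

$$\phi(x)-\phi(x^+)\ge\gamma\alpha r^2, \tag{3.1}$$

$$\|x^+-y\|^2\le\|x-y\|^2-2\alpha(\phi(x)-\phi(y))+c_1(\phi(x)-\phi(x^+)), \tag{3.2}$$

$$\phi(x^+)-\phi(y)\le r\|x-y\|+c_2r^2, \tag{3.3}$$

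$$\phi(x)-\phi(y)\le r\big(\|x-y\|+2\tau\mu\sqrt n\big). \tag{3.4}$$

*Proof.* The vector $F(x)-g(x)$ is a subgradient of $\mu\|\cdot\|_1$ at $x+d$. Together with the convexity of $f$, this gives

$$\phi(x)+\Delta-\phi(y)\le F(x)^T(x-y)-\tau r^2. \tag{3.5}$$

For $y=x$ we get $\Delta\le-\tau r^2$, and hence (3.1). For every $\sigma\in(0,1]$,

$$\phi(x+\sigma d)\le\phi(x)+\sigma\Delta+\tfrac L2\sigma^2\tau^2r^2. \tag{3.6}$$

Thus the line search test holds whenever $\tau\sigma L\le2(1-\gamma)$, which proves $\alpha\ge\underline\alpha$. To obtain (3.2), expand $\|x^+-y\|^2$ and use (3.5), $\alpha\le\tau$, and $-2\alpha\Delta\le c_1(\phi(x)-\phi(x^+))$.

If $\sigma=1$ is rejected, (3.6) shows $-\Delta\le c_2r^2$. Whether or not it is rejected, we therefore have $\phi(x^+)\le\phi(x)+\Delta+c_2r^2$, and (3.5) yields (3.3). Finally, $\|g(x)-F(x)\|\le\mu\sqrt n$ implies $-\Delta\le\tau r^2+2\tau\mu\sqrt n\,r$. With (3.5), this gives (3.4). □

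For $\tau\le1/L$, the residuals of the undamped shrinkage iteration decrease [2, Chapter 10]. SNF allows every $\tau$, and the experiments in [12] use $\tau=4$. The next theorem replaces monotonicity in this generality.

**Theorem 3.2.** *Let (A) hold. There is $K\ge1$, depending only on $\tau L$, $\beta$, and $\gamma$, such that every sequence generated by shrinkage steps satisfies $r_l\le Kr_0$ for all $l$.*

*Proof.* Fix $l\ge1$, and let $x^{l+1}$ be the result of a shrinkage step at $x^l$. For $1\le i\le l$, put

$$e_i=\phi(x^i)-\phi(x^{l+1}),\qquad M_i=\sum_{j=i}^l\alpha_je_j,\qquad S_i=c_1+\sum_{j=i}^l\alpha_j.$$

Sum (3.2) over the steps $j=i,\dots,l$, with the midpoint $y=(x^i+x^{l+1})/2$. The squared distances cancel, and convexity gives $\phi(x^j)-\phi(y)\ge e_j-e_i/2$. Hence $2M_i\le S_ie_i$. For $i<l$ it follows that

$$M_{i+1}=M_i-\alpha_ie_i\le M_i\Big(1-\frac{2\alpha_i}{S_i}\Big)\le M_i\frac{S_{i+1}^2}{S_i^2}.$$

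So $M_i/S_i^2$ is nonincreasing, and (3.1) yields

$$\frac{\gamma\alpha_l^2r_l^2}{(c_1+\alpha_l)^2}\le\frac{M_l}{S_l^2}\le\frac{M_1}{S_1^2}\le\frac{e_1}{2S_1}. \tag{3.7}$$

It remains to bound $e_1$. Apply (3.3) to the first step with $y=x^{l+1}$. Then use $r_0r_j\le\frac\gamma2r_j^2+\frac1{2\gamma}r_0^2$ for $j\ge1$, and (3.1):

$$e_1\le r_0\sum_{j=0}^l\alpha_jr_j+c_2r_0^2\le\frac{e_1}2+\Big(\frac{S_1-c_1}{2\gamma}+\tau+c_2\Big)r_0^2.$$

Since $c_1/(2\gamma)\ge\tau$, we obtain $e_1\le(S_1/\gamma+2c_2)r_0^2$. By (3.7), the claim holds with

$$K^2=\frac1\gamma\Big(1+\frac{c_1}{\underline\alpha}\Big)^2\Big(\frac1{2\gamma}+\frac{c_2}{c_1}\Big).\qquad\square$$

**3.2. The filter.** Let

$$\kappa=\frac{2\sqrt n\,C_\theta}{\gamma_Fc_\theta},\qquad N_F=\lceil\kappa\rceil^m,\qquad\lambda=2^{-1/N_F}.$$

**Lemma 3.3.** *Let $\underline r$ be the smallest residual among the points stored so far.*

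1. *A trial point is accepted if its residual is at most $\underline r/\kappa$. It is rejected if its residual exceeds $\kappa\underline r$.*
2. *For every $t>0$, at most $N_F$ stored points have a residual in $(t/2,t]$.*
3. *The $j$-th stored point has residual at most $2\kappa^2\lambda^jr_0$.*

*Proof.* The test against an entry $q$ is passed if $2\|\theta(y)\|_\infty\le\|q\|_\infty$. It is failed if $\gamma_F\|\theta(y)\|_\infty>\|q\|_\infty$. With (2.2), this proves part 1.

The entries in part 2 lie in $[0,C_\theta t]^m$. By the acceptance test, their mutual distances in the maximum norm exceed $C_\theta t/\kappa$. If we divide the cube into $N_F$ equal subcubes, each contains at most one of them.

By part 1, all stored residuals are at most $\kappa r_0$. By part 2, one of the stored points $0,\dots,j$ has residual at most $2^{-\lfloor j/N_F\rfloor}\kappa r_0$. Another application of part 1 proves part 3. □

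Combining part 1 with Theorem 3.2, we obtain

$$r_l\le K\kappa\,r_k\quad\text{for all } l\ge k,\ \text{whenever } x^k \text{ is a stored point}. \tag{3.8}$$

## 4. Convergence Analysis

**4.1. Complexity and convergence of the iterates.**

**Theorem 4.1.** *Let (A) and (R) hold, and let $(x^k)$ be generated by SNF with $\operatorname{dist}(x^0,X^*)\le R$.*

*(i) For $0<\varepsilon\le1/2$ we have $T(\varepsilon)\le CW(\varepsilon)/\varepsilon$. The constant $C$ depends only on $n$, $\mu$, $L$, $R$, $\rho$, and the parameters of the algorithm.*

*(ii) If $W(0)<\infty$, then $(x^k)$ converges to a solution and $T(\varepsilon)=o(1/\varepsilon)$.*

*(iii) If $\rho(t)=ct^p$ with $c>0$ and $0<p<1$, then $r_k$ and $\phi(x^k)-\phi^*$ are $o(k^{p-1})$.*

*Proof.* We write $C$ for varying constants with the stated dependence, and note that $r_0\le C$. Define

$$\delta(x,y)=\big(\|x-y\|^2+c_1(\phi(x)-\phi(y))_+\big)^{1/2}.$$

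Consider the Newton step $x^+=x+s$ that produces the $j$-th stored point. By Lemma 3.3 and Theorem 3.2,

$$r(x)+r(x^+)\le C\lambda^j. \tag{4.1}$$

Hence $\|s\|\le C\omega(\lambda^j)\le C$ by (2.3). Applying (3.4) at $x^+$ gives $\phi(x^+)-\phi(x)\le C\lambda^j$. Therefore, for all $y$,

$$\delta(x^+,y)\le\delta(x,y)+\xi_j,\qquad\xi_j:=\|s\|+C\lambda^{j/2}. \tag{4.2}$$

Since $\omega$ is nondecreasing, $\omega(\lambda^j)\ln(1/\lambda)\le\int_{\lambda^j}^{\lambda^{j-1}}dt/\rho(t)$. Consequently,

$$\sum_{j=1}^J\xi_j\le C\big(1+W(\lambda^J)\big). \tag{4.3}$$

(i): Put $\eta=\sqrt\gamma\,\varepsilon$. We use a variant of the Pasch–Hausdorff envelope [14, Example 9.11],

$$\Psi(x)=\min_y\ \{\phi(y)+\eta\,\delta(x,y)\}.$$

The minimum is attained, and $\phi^*\le\Psi\le\phi$. By (4.2), the $j$-th Newton step raises $\Psi$ by at most $\eta\xi_j$. We claim that a shrinkage step from a point with $r(x)>\varepsilon$ satisfies

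$$\Psi(x^+)\le\Psi(x)-\underline\alpha\eta^2. \tag{4.4}$$

Let $D=\phi(x)-\phi(x^+)$, so that $D\ge\underline\alpha\eta^2$ by (3.1). Let $y$ attain $\Psi(x)$, and put $G=\phi(x)-\phi(y)$ and $\delta=\delta(x,y)$. From $\Psi(x)\le\phi(x)$ we get $G\ge\eta\delta$.

Case 1: $G\ge D$. Then $\delta>0$, and (3.2) gives
$$\delta(x^+,y)^2\le\delta^2-2\alpha G\le\delta^2-2\alpha\eta\delta.$$
Thus $\delta(x^+,y)\le\delta-\alpha\eta$, which implies (4.4).

Case 2: $G<D$. Using $\Psi(x^+)\le\phi(x^+)$ and concavity in $G\in[0,D]$, we find
$$\Psi(x)-\Psi(x^+)\ge D-G+\eta\sqrt{c_1G}\ge\min\{D,\eta\sqrt{c_1D}\}\ge\underline\alpha\eta^2.$$

This proves the claim. Now let $x^*\in X^*$ and $k_0\ge0$. Since $\Psi(x^{k_0})\le\phi^*+\eta\delta(x^{k_0},x^*)$, the number of shrinkage steps among the iterations $k_0\le k<T(\varepsilon)$ is at most

$$\frac{\delta(x^{k_0},x^*)+\sum\xi_j}{\underline\alpha\sqrt\gamma\,\varepsilon}, \tag{4.5}$$

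where the sum runs over the Newton steps in the same range.

By (4.1), these Newton steps satisfy $\lambda^j\ge\varepsilon/C$, so there are at most $C\ln(1/\varepsilon)$ of them. Moreover, $W(\varepsilon/C)\le W(\varepsilon)+\omega(1)\ln C$ and $W(\varepsilon)\ge W(1/2)>0$. Thus (4.3) bounds the sum by $CW(\varepsilon)$. For $k_0=0$ and a nearest solution $x^*$, (3.4) gives $\delta(x^0,x^*)\le C$. This proves (i).

(ii): We may assume that the method does not terminate. By (4.3), $\sum_j\xi_j<\infty$. For $y\in X^*$, (3.2) shows that shrinkage steps do not increase $\delta(\cdot,y)$. Hence $\delta(x^k,y)$ converges and $(x^k)$ is bounded.

By (i), $\liminf r_k=0$, so some accumulation point $x^*$ is a solution. Then $\delta(x^k,x^*)\to0$, and thus $x^k\to x^*$. The numerator in (4.5) now tends to zero as $k_0\to\infty$, uniformly in $\varepsilon$. This gives $\varepsilon T(\varepsilon)\to0$.

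(iii): Again assume that the method does not terminate. Let $\bar r_k=\min_{i\le k}r_i$. Since $T(\bar r_k/2)>k$, part (ii) gives $\bar r_k=o(1/k)$.

Start at an index that attains this minimum. Until the next accepted Newton step, the residuals are at most $K\bar r_k\le C\omega(\bar r_k)$. By (2.3) and the Lipschitz continuity of $F$, that step produces a residual of at most $C\omega(\bar r_k)$. From then on, (3.8) applies. In every case,
$$r_k\le C\omega(\bar r_k)=o(k^{p-1}).$$
The bound on the objective gap follows from (3.4). □

**Remark 4.2.** For shrinkage steps alone, the same proof gives $T(\varepsilon)\le C/\varepsilon$ and, with Theorem 3.2, $r_k=o(1/k)$.

The loss in (iii) arises because the filter does not record shrinkage iterates. If they are added to $\mathcal F$ as well, the upper bounds above remain valid, and the argument for (iii) gives $r_k\le K\kappa\bar r_k$. This variant has $r_k=o(1/k)$ if $W(0)<\infty$, and $r_k=O(k^{-1}\log k)$ if $\rho(t)=ct$.

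**4.2. Analytic functions.** For analytic $f$ and compact $X^*$, the integral condition is not needed. This covers $l_1$-regularized least squares and logistic regression.

**Proposition 4.3.** *Let (A) and (R) hold, let $f$ be real analytic, and let $X^*$ be compact. Then $(x^k)$ converges to a solution.*

*Proof.* By the proof of Theorem 4.1(ii), it suffices to show that the accepted Newton steps have finite total length. We may assume that there are infinitely many, so that $r_k\to0$. The iterates are bounded by [12, Lemma 3.1].

The Łojasiewicz inequality [4, section 6] states that, on a compact ball, a continuous subanalytic function dominates in absolute value a positive multiple of a power of the distance to its zero set. Applied to $r$, it gives $\operatorname{dist}(x^k,X^*)\le Cr_k^\nu$ for some $\nu>0$.

The gradient has a constant value $g^*$ on $X^*$ [10]. The function $f(x)-(g^*)^Tx$ is constant on $X^*$ and, by analyticity, on its affine hull. By convexity, it is invariant under translations in $V=\operatorname{span}(X^*-X^*)$. Thus $g(x)-g^*\perp V$ and $H(x)V=\{0\}$ for all $x$.

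We have $g(x^k)-F(x^k)\to g^*$, and the active components of this vector equal $\pm\mu$. Hence $F_{\mathcal A}=(g-g^*)_{\mathcal A}$ at $x^k$ for large $k$. Multiplying (2.1) by a vector in $V_{\mathcal A}=\{v\in V:v_{\mathcal I}=0\}$ now shows $s^k\perp V_{\mathcal A}$.

The seminorm $s\mapsto\operatorname{dist}(s,V)+\|s_{\mathcal I}\|$ has kernel $V_{\mathcal A}$, and there are finitely many sets $\mathcal A$. For an accepted step with $k$ large, we therefore get
$$\|s^k\|\le C\big(\operatorname{dist}(x^k,X^*)+\operatorname{dist}(x^{k+1},X^*)+\tau r_k\big).$$
By (4.1), these bounds are summable. □

## 5. Lower Bounds and Counterexamples

The results of this section hold for every $\mu>0$, all parameter values, and every filter function satisfying (2.2). All examples have compact solution sets, so they satisfy the hypotheses of the global convergence theorem in [12].

We use functions of the form $f(x)=h(x)-\mu\sum_ix_i$. Then

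$$\phi(x)=h(x)+2\mu\sum_i(-x_i)_+,\qquad F_i(x)=\max\big\{\min\{\partial_ih,\,x_i/\tau\},\ \partial_ih-2\mu\big\}. \tag{5.1}$$

If $x_i>\tau\partial_ih$, then $i$ is active and $F_i=\partial_ih$. If $\tau(\partial_ih-2\mu)\le x_i\le\tau\partial_ih$, then $i$ is inactive and $F_i=x_i/\tau$.

Two lemmas allow us to prescribe Newton steps.

**Lemma 5.1.** *Let $G,s\in\mathbb R^n$ and $\varrho\ge0$ satisfy $G^Ts<0$ and $|G^Ts|\ge2\varrho\|s\|^2$. Then there is a symmetric $B\succ0$ with*
$$(B+\varrho I)s=-G,\qquad\|B\|\le3\|G\|^2/|G^Ts|.$$

*Proof.* See Appendix A.1. □

**Lemma 5.2.** *Let $h$ be convex and $C^2$. Let $(z^k)$ be a finite or infinite sequence of distinct points, none of which is an accumulation point of the sequence. Suppose that $A_k:=\nabla^2h(z^k)\succ0$ and $B_k\succ0$, with $B_k-A_k\to0$ in the infinite case.*

*Then there are $C^\infty$ functions $P_k$, supported in arbitrarily small disjoint balls around the $z^k$, such that $\tilde h=h+\sum_kP_k$ is convex and $C^2$. At $z^k$, it has the value and gradient of $h$ and the Hessian $B_k$. Moreover, $\|\nabla^2P_k\|\le2\|B_k-A_k\|$, and $\nabla^2\tilde h\succ0$ on the balls.*

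*Proof.* See Appendix A.2. □

Shrinking the balls makes the changes in values and gradients as small as we wish. In each construction, the final problem is defined by $\tilde h$.

We also use an elementary interpolation fact. Strictly increasing data on the line have an interpolant whose derivative is continuous, positive, and at most twice the difference quotient on each interval. To construct it, give the derivative at each node a positive value below the adjacent quotients, and make it piecewise linear with one peak per interval. Beyond the last node, keep the derivative constant.

**5.1. The complexity bound is attained.** In the first example, Newton steps cross a valley back and forth while drifting away from the solution. Shrinkage steps then have to make the return trip.

**Theorem 5.3.** *Let (R) hold, and let $L,R>0$. There is $c'>0$ with the following property. For every sufficiently small $\varepsilon$, there are a problem on $\mathbb R^2$ satisfying (A), with a unique solution $x^*$, and a point $x^0$ with $\|x^0-x^*\|\le R$, such that*
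$$T(\varepsilon)\ge c'\,W(\varepsilon)/\varepsilon.$$

*Proof.* Let $a=\min\{1/80,\ \min\{R,1\}/(4\omega(1))\}$. Fix a small $t_0\in(0,1)$, independent of $\varepsilon$, and put

$$t_k=t_0(2\kappa)^{-k},\qquad v_k=a\Big(\omega(t_k)+\frac{t_k}{\rho(t_0)}\Big).$$

Then $(v_k)$ is strictly decreasing, and $a\omega(t_k)\le v_k\le2a\omega(t_k)\le\min\{R,1\}/2$. Let $J$ be the largest index with $t_J\ge6\varepsilon$.

The difference quotients of the data $(0,0),(v_J,t_J),\dots,(v_0,t_0)$ are at most $\rho(t_0)/a$. Hence there is an even $C^2$ function $\psi$ with $\psi'(v_k)=t_k$ for $k\le J$ and $0<\psi''\le2\rho(t_0)/a$. In the coordinates $x=(1+u,1+v)$, define

$$h=3\varepsilon\sqrt{u^2+R^2/4}+\psi(v).$$

Its minimizer is $x^*=(1,1)$. For $u\ge R/2$ we have $2\varepsilon<\partial_1h<3\varepsilon$.

For $k\le J$, let $z^k$ be the point with $u=R/2+\sum_{i<k}v_i$ and $v=(-1)^kv_k$. Then $\|z^0-x^*\|\le R$. For small $t_0$, both indices are active at $z^k$, and $t_k\le r(z^k)\le2t_k$.

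For $k<J$, the vectors $s=z^{k+1}-z^k$ and $G=\nabla h(z^k)$ satisfy

$$-G^Ts\ge t_kv_k/2,\qquad 2\rho(\|G\|)\|s\|^2\le20\rho(t_k)v_k^2\le t_kv_k/2.$$

Lemma 5.1 gives a Hessian $B_k$ that produces the step $s$, with $\|B_k\|\le24\rho(t_0)/a$. We install these Hessians by Lemma 5.2, with balls so small that they miss $x^*$ and the gradient changes by less than $\varepsilon$.

For small $t_0$ and $\varepsilon$, the new function satisfies $0\prec\nabla^2\tilde h\preceq LI$, and $x^*$ is the unique solution. By (5.1), $r>\varepsilon$ on the half-plane $u\ge R/2$.

Start at $x^0=z^0$. Since $2t_{k+1}=t_k/\kappa$, Lemma 3.3 shows that $x^k=z^k$ for $k\le J$. By (3.8), all later residuals are at most $C\varepsilon$, with $C$ independent of $\varepsilon$.

By part 2 of Lemma 3.3, at most $C$ Newton steps are accepted between the iterations $J$ and $T(\varepsilon)$. Each has length at most $C\omega(\varepsilon)$, and each shrinkage step has length at most $C\varepsilon$. Since the iterates must leave the half-plane,

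$$C\omega(\varepsilon)+C\varepsilon T(\varepsilon)\ge\sum_{k<J}v_k\ge\frac a{\ln(2\kappa)}\int_{t_J}^{t_0}\frac{dt}{\rho(t)}.$$

The integral is at least $W(\varepsilon)-W(t_0)-C\omega(\varepsilon)$, because $t_J\le12\kappa\varepsilon$. For $\varepsilon\le t_0/2$, the difference $W(\varepsilon)-W(t_0)$ is at least a fixed positive multiple of $W(\varepsilon)$. Finally, $\omega(\varepsilon)\le W(\varepsilon)/\ln(1/\varepsilon)$, and the claim follows. □

**5.2. The integral condition is necessary.** The next two theorems also cover the unregularized method $\rho\equiv0$. All Newton systems along the constructed runs are nonsingular.

**Theorem 5.4.** *Let (R) hold with $W(0)=\infty$, or let $\rho\equiv0$. Then there are a problem on $\mathbb R^2$ satisfying (A) and a starting point such that:*

*(i) $X^*$ is a closed disk, all Newton steps are accepted, and $\phi(x^k)$ decreases;*

*(ii) every point on the boundary of $X^*$ is an accumulation point of $(x^k)$.*

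*If $\rho(t)=ct$ with $c\ge0$, then $f$ can be chosen $C^\infty$, with $(r_k)$ below any prescribed positive sequence.*

*Proof.* We first choose positive sequences $t_k,w_k,d_k$. With $S_k=1+w_0+\dots+w_k$, we require $\tau t_0<1$ and

$$t_{k+1}\le\frac{t_k}{2\kappa},\qquad w_k\le1,\qquad w_k\rho(t_k)\le t_k,\qquad\sum_kw_k=\infty,$$

$$\frac{w_k}{8S_k^2}\le d_k\le\frac{w_k}4,\qquad\sum_kd_k\le1,\qquad\frac{t_k}{d_k}\to0.$$

Note that $\sum_kw_k/S_k^2\le1$ by telescoping, while $\sum_kw_k/S_k=\infty$ by the Abel–Dini theorem.

For general $\rho$, take $t_0$ small and
$$t_k=t_0(2\kappa)^{-k},\qquad w_k=\min\{1,\omega(t_k)\},\qquad d_k=\tfrac18\big(w_k/S_k^2+\sqrt{t_kw_k}\big).$$
Then $W(0)=\infty$ gives $\sum_kw_k=\infty$. The remaining conditions follow from the geometric decay of $t_k$ and from $t_k/w_k=\max\{t_k,\rho(t_k)\}$, which is at most $1$ and tends to zero.

For $\rho(t)=ct$, take instead $w_k=1/(1+c)$ and $d_k=w_k/(8S_k^2)$. Every sufficiently fast decreasing sequence $(t_k)$ is then admissible.

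Let $\bar x=(3,3)$, $R_k=1+\sum_{i\ge k}d_i$, and $b_k=t_k/R_k$. The numbers $b_k$ decrease strictly. Fix a smooth nondecreasing $\Theta$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Define

$$h=\sum_{k\ge0}(b_k-b_{k+1})h_k,\qquad h_k(x)=\int_0^{\|x-\bar x\|}t\,\Theta\Big(\frac{t-R_{k+1}}{d_k}\Big)\,dt.$$

Each $h_k$ is smooth and convex. Its Hessian has norm $O(1/d_k)$ in the annulus with radii $R_{k+1}$ and $R_k$, and at most $1$ elsewhere. The annuli are disjoint and $t_k/d_k\to0$, so $h$ is $C^2$ with bounded Hessian. It vanishes exactly on the unit disk around $\bar x$. Near the circle of radius $R_k$, we have $\nabla h(x)=b_k(x-\bar x)$.

Place $z^k$ on this circle, advancing the polar angle by $\varphi_k=w_k/(12S_k)$ from $z^k$ to $z^{k+1}$. Both indices are active at $z^k$, and $r(z^k)=t_k$. For $s=z^{k+1}-z^k$ and $G=\nabla h(z^k)$,

$$-G^Ts\ge t_kd_k,\qquad\|s\|^2\le d_k^2+4\varphi_k^2\le w_kd_k/2.$$

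Lemma 5.1 applies with $\varrho=\rho(t_k)$ and gives $\|B_k\|\le3t_k/d_k\to0$. Install these Hessians by Lemma 5.2, using balls that miss the disk. A minimizer with positive definite Hessian would be unique, so the balls contain none, and $X^*$ remains the disk.

Starting from $z^0$, Lemma 3.3 gives $x^k=z^k$ for all $k$. This proves (i). Part (ii) follows from $R_k\to1$, $\varphi_k\to0$, and $\sum_k\varphi_k=\infty$.

Finally, let $\rho(t)=ct$. Then $z^k$ and $h_k$ do not depend on the sequence $(t_i)$. The Hessian of $h$ near $z^k$ is $t_k$ times a fixed matrix, and $B_k$ can be chosen in the same form. Hence we can take $P_k=t_k\hat P_k$ with fixed smooth functions $\hat P_k$. If $t_k$ decreases fast enough, the series for $\tilde h$ converges locally uniformly together with all its derivatives. □

**5.3. The rate is attained.** A Newton step only has to improve on the stored points. It can therefore undo the progress of a long run of shrinkage steps, for instance by crossing a kink of the $l_1$-norm.

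**Theorem 5.5.** *Let $\rho(t)=ct^p$ with $c\ge0$ and $0<p\le1$, and let $(a_k)$ be any positive null sequence. Then there are a problem on $\mathbb R^2$ satisfying (A), with a unique solution, and a starting point such that*

$$\min\{r_k,\ \phi(x^k)-\phi^*\}\ge a_kk^{p-1}\quad\text{for infinitely many }k.$$

*Proof.* Put $c_0=1/(1+8c)$ and $\Lambda=(2+4\kappa\tau)/c_0$. We use positive sequences $(t_j)$ and $(d_j)$ with $d_0=1/8$ and

$$t_j^{1-p}\ge\Lambda t_{j-1},\quad d_j\ge\sqrt{t_{j-1}}\quad(j\ge1),\qquad\frac{t_j}{t_{j-1}}\to0,\qquad\sum_{j\ge0}d_j\le\frac12. \tag{5.2}$$

They are specified in Step 4. Throughout, $t_0$ and $\sup_jt_j/t_{j-1}$ are sufficiently small in terms of the fixed parameters. Let $b_j=2\sum_{i>j}d_i$ for $j\ge-1$, and put

$$\Pi_j=[b_j,b_j+d_j],\qquad\ell_j=\frac{\tau t_{j-1}}{2\kappa},\qquad N_j=\frac{d_j}{8\tau t_j}.$$

*Step 1: The base function.* Write $x=(u,v)$ and let $h=\psi(u)+\zeta(u-v)$. Here $\psi$ and $\zeta$ are even $C^2$ functions. They vanish at $0$ together with their second derivatives, and their second derivatives are positive elsewhere.

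We choose $\psi$ by interpolation, with $\psi'(b_j)=t_j$ and $\psi'(b_j+d_j)=2t_j$ for $j\ge0$. Then $\psi''\le2\sqrt{t_{j-1}}$ on $[b_j,b_{j-1}]$ for $j\ge1$, and $\psi''\le16t_0$ beyond $b_0$. We choose $\zeta$ so flat that $\zeta''\le t_0$, $|\zeta'|\le\mu/2$, and $\zeta'\le t_j^2$ on $[0,b_{j-2}]$ for all $j\ge1$. The Hessian of $h$ is uniformly small, so (3.6) shows that shrinkage steps for $h$ have $\sigma=1$.

For $j\ge1$, consider the region
$$b_j\le u\le b_{j-1}+d_{j-1},\qquad-\ell_j\le v\le t_j.$$
There we have $0<u-v\le b_{j-2}$, and hence

$$\nabla^2h\succ0,\qquad0<-\partial_2h\le t_j^2,\qquad t_j\le\psi'(u)\le\partial_1h\le\|\nabla h\|\le\tfrac32\psi'(u). \tag{5.3}$$

The first index is active in this region, because $\psi'(u)\le u\sup\psi''$. If $v\ge0$, the second index is active too, and $r=\|\nabla h\|$.

At such a point, let $s=-\ell(1,1)$ with $0<\ell\le c_0r^{1-p}$. Then
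$$-\nabla h^Ts=\ell\psi'(u)\ge\ell r/2\ge2\rho(r)\|s\|^2.$$
By Lemma 5.1, $s$ is the Newton step for a Hessian $B\succ0$ with

$$\|B\|\le6r/\ell. \tag{5.4}$$

*Step 2: The run.* We prescribe the iterates and their Hessians in phases $j=1,2,\dots$. Phase $j$ begins at a stored point in $\Pi_{j-1}\times\{0\}$, with $t_{j-1}\le\underline r\le3t_{j-1}$. For $j=1$ this holds with $x^0=(b_0,0)$. Each phase has three parts.

(a) While $u>b_j+d_j/2$, we prescribe the Newton step with $\ell=c_0r^{1-p}$. By (5.2), $\ell\ge c_0\Lambda t_{j-1}$, so the second coordinate of the trial point is at most $-4\kappa\tau t_{j-1}$. By (5.1) and $|\partial_2h|\le\mu$, its residual is at least $4\kappa t_{j-1}>\kappa\underline r$. It is rejected.

The resulting shrinkage step lowers $u$ by at least $\tau t_j$ and by at most $3\tau t_{j-1}\le d_j/8$. It raises $v$ by at most $\tau t_j^2$. Since $u\le1$, the bound $0\le v\le t_j$ persists. Inside $\Pi_j$, each step lowers $u$ by at most $3\tau t_j$, and a distance of at least $3d_j/8$ must be covered there. So part (a) lasts at least $N_j$ iterations. It ends with $u\ge b_j+3d_j/8$.

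(b) Next we prescribe $\ell=\ell_j+v$, which is admissible because $\ell\le c_0\Lambda t_{j-1}$. The trial point $y^j$ lies in $\Pi_j\times\{-\ell_j\}$. Its second index is inactive, and $F(y^j)=(\partial_1h,-\ell_j/\tau)$. Thus

$$\frac{t_{j-1}}{2\kappa}\le r(y^j)\le\frac{t_{j-1}}\kappa,\qquad\phi(y^j)\ge2\mu\ell_j=\frac{\mu\tau}\kappa\,t_{j-1}. \tag{5.5}$$

By Lemma 3.3, $y^j$ is accepted.

(c) At $y^j$ we prescribe the Hessian $(\partial_1h/\ell_j)I$. The Newton step sets $v=0$ and lowers $u$ by a positive amount of at most $\ell_j$. Since $2\ell_j+t_j\le3d_j/8$, the new point lies in $\Pi_j\times\{0\}$. Its residual is in $[t_j,3t_j]$, and it is accepted because $3t_j\le t_{j-1}/(2\kappa^2)$. Phase $j+1$ begins there.

*Step 3: Realization.* The prescribed iterates have strictly decreasing first coordinates and converge to $0$, where $\nabla^2h$ vanishes. The prescribed Hessians also tend to zero. Indeed, by (5.4) their norms are at most $6r^p/c_0$ in (a), and they are $O(t_j/t_{j-1})$ in (b) and (c).

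Apply Lemma 5.2, with balls so small that they miss $0$, that $|\partial_2\tilde h|\le\mu$ everywhere, and that $\tilde h>0$ away from $0$. The rejections in (a) remain valid, since they used only the bound on $\partial_2h$. All other decisions depend only on values and gradients at the iterates, which are unchanged. Hence SNF generates the prescribed run. The unique solution is $0$, and $\phi^*=0$.

*Step 4: The sequences.* Let $a(N)=\sup_{k\ge N}a_k$. The iteration index of $y^j$ is at least $N_j$. By (5.5), it suffices to make $t_{j-1}N_j^{1-p}/a(N_j)$ unbounded.

If $p=1$, take $d_j=\sqrt{t_{j-1}}$, and then choose $t_j\le t_{j-1}^2$ so small that $a(N_j)\le t_{j-1}^2$.

If $p<1$, take $t_j=(\Lambda t_{j-1})^{1/(1-p)}$. Then
$$t_{j-1}N_j^{1-p}=\Lambda^{-1}\big(d_j/(8\tau)\big)^{1-p}.$$
Set $d_j=\sqrt{t_{j-1}}$, except along indices $j_1<j_2<\cdots$, where $d_{j_i}=2^{-i-3}$. Choose $j_i$ so large that $d_{j_i}\ge\sqrt{t_{j_i-1}}$ and $a(N_{j_i})\le4^{-i}$.

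In both cases, (5.2) and the smallness requirements hold for small $t_0$, and the quotient is unbounded. □

Theorem 5.5 uses rapidly varying Hessians. For $\rho(t)=ct$, a single setback of fixed size can occur arbitrarily late even when $f$ is linear.

**Example 5.6.** Let $n=3$, $\rho(t)=ct$ with $c>0$, and $\ell=1/c$. Fix $t_1>0$ with $2\kappa t_1<\min\{\mu,\ell/(4\tau)\}$, and put $e=\tau t_1/(2\kappa)$. For large $N$, let $t=\ell/(8\tau N)$ and $h(x)=t_1x_1+t(x_2+x_3)$. The unique solution is $0$. For sufficiently small $\eta>0$, start at

$$x^0=\big(\tau t_1+\eta,\ \ (N-1)\tau t+\eta,\ \ (N-1)\tau t+\ell-e\big).$$

Then $t_1\le r_0\le2t_1$, and the active components of a Newton step are $-\ell F_i/r$. At $k=0$, the first coordinate of the trial point is at most $-\ell/4$. For $1\le k\le N-2$, the same holds for the second coordinate. By (5.1) and Lemma 3.3, all these trial points are rejected.

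Hence $x^{N-1}=(0,\eta,\ell-e)$, with objective gap $O(1/N)$. The next trial point tends to $(0,0,-e)$ as $\eta\to0$. Its residual is below $r_0/\kappa$, so it is accepted, and $\phi(x^N)-\phi^*\ge\mu e/2$ independently of $N$.

## 6. Conclusions

Under (A) and (R), the integral of $1/\rho$ determines both the worst-case order of the iteration count of SNF and whether its iterates always converge. Among the powers $ct^p$ with $p\le1$, every $p<1$ gives convergence of the whole sequence and complexity $O(1/\varepsilon)$. Both properties fail at $p=1$, although convergence survives for analytic $f$ with a compact solution set. The slow rate of the current iterate has a separate cause, and recording the shrinkage iterates in the filter removes it.

Our examples use particular starting points. We have not determined the sharp dependence of the constants on the filter dimension, or the sharp rate for functions with Lipschitz Hessian.

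## Appendix

**A.1. Proof of Lemma 5.1.** Let $w=-G-\varrho s$. The hypotheses give $w^Ts\ge|G^Ts|/2$ and $\|w\|\le\|G\|$. The matrix

$$B=\frac{ww^T}{w^Ts}+\frac{\|G\|^2}{|G^Ts|}\Big(I-\frac{ss^T}{\|s\|^2}\Big)$$

satisfies $Bs=w$ and the norm bound. Both summands are positive semidefinite. The kernel of the second is spanned by $s$, and the first is positive in that direction. Hence $B\succ0$. □

**A.2. Proof of Lemma 5.2.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. With $E_k=B_k-A_k$ and $0<\nu_k\le1$, put $P_k(z^k)=0$ and

$$P_k(z^k+w)=\tfrac12\,\chi(\nu_k\ln\|w\|)\,w^TE_kw\qquad(w\ne0).$$

This function equals $\frac12w^TE_kw$ near $w=0$, is smooth, and vanishes for $\|w\|\ge e^{-1/\nu_k}$. The first two derivatives of the cutoff factor are $O(\nu_k/\|w\|)$ and $O(\nu_k/\|w\|^2)$. Therefore

$$\nabla^2P_k(z^k+w)=\chi(\nu_k\ln\|w\|)E_k+O(\nu_k\|E_k\|),$$

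with a constant that depends only on $\chi$.

For fixed $k$, the matrices $A_k+tE_k=(1-t)A_k+tB_k$ with $t\in[0,1]$ are uniformly positive definite. Since $\nabla^2h$ is continuous, a small $\nu_k$ gives $\nabla^2(h+P_k)\succ0$ on the ball and $\|\nabla^2P_k\|\le2\|E_k\|$. We also make each radius smaller than a third of the distance from $z^k$ to the other points.

The supports are then disjoint, and in the infinite case $\|P_k\|_{C^2}\to0$. So $\sum_kP_k$ converges in $C^2$. The Hessian of $\tilde h$ is positive semidefinite everywhere, which proves the lemma. □
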